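# The exact exponent for projections of two-variable-per-constraint systems with coefficients from a finite set

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a finite set $\Gamma$ of nonzero reals, containing 1 and closed under negation, whose absolute values generate a multiplicative group of rank $r\ge1$. Take $m$ linear inequalities in $n$ variables, with at most two variables in each and coefficients in $\Gamma$. Nelson showed in 1978 that the projections of the solution set onto the coordinate planes have $O(n^r)$ edges, and computed them all in roughly $n^{r+3}$ steps. We prove that the first exponent is exact for every $\Gamma$: a projection can have $n^{r-o(1)}$ edges. If all numbers in the system are integers bounded in absolute value by a fixed $M\ge2$, the exponent is the number of primes up to $M$. The second exponent can be lowered by one. A Monte Carlo algorithm lists all the projections in $O(m+n^{r+2}\log^3 n)$ arithmetic operations, and the list can have length $n^{r+2-o(1)}$.

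## Introduction

Suppose that a program verifier has collected inequalities such as $2x\le 3y+1$ and $y+z\ge0$ among $n$ variables, and that it wants everything they imply about one pair of variables. The answer is a convex polygon. How many edges can it have? If the only coefficients are $\pm1$, it has at most eight. If $\pm2$ is allowed, the number can grow about linearly with $n$. We will see that allowing $\pm3$ makes the worst case nearly quadratic, that allowing $\pm4$ leaves the exponent unchanged, and that allowing $\pm5$ makes it nearly cubic.

The question comes from the work of C. G. Nelson [15], whose algorithm for two-variable inequalities computes all these polygons. In general it takes time about $mn^{\log n}$, but Nelson noticed that it is polynomial for each finite set of coefficients. Slopes multiply when inequalities are chained together, so coefficients from a group of rank $r$ yield only $O(n^r)$ slopes, and a polygon has at most two edges of each slope. This count ignores the constant terms altogether. It is far from clear that $n$ inequalities, with only $n$ constant terms to adjust, can bring anything like $n^r$ chains to the boundary of one polygon.

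We show that they can, up to a factor $n^{o(1)}$, for every finite coefficient set that contains 1 and is closed under negation. No Diophantine assumption is needed. The coefficient set may even vary with $n$: the count of slopes remains essentially attainable as long as it is polynomial and the logarithms of the coefficients are $n^{o(1)}$. We also give a randomized algorithm, for fixed coefficient sets of positive rank, which is faster than Nelson's by nearly a factor of $n$. It is within $n^{o(1)}$ of optimal among algorithms that list the polygons. We do not determine the factors hidden in $n^{o(1)}$.

Satisfiability alone has long been decidable in polynomial time for arbitrary coefficients (see [1, 7, 11, 12, 13]). Those algorithms do not construct the polygons, which are what program analysis manipulates [16]. The closest earlier lower bounds concern parametric shortest paths. P. Carstensen [5] found instances with $n^{\Omega(\log n)}$ pieces, and K. Mulmuley and P. Shah [14] and K. Gajjar and J. Radhakrishnan [9] refined her construction. L. Foschini, J. Hershberger, and S. Suri [8] carried it over to compositions of linear functions, which is our setting, and also gave polynomial upper bounds for a restricted class of slopes.

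These examples choose their coefficients according to their size, and they use very few of the slopes available. In [9, 14] the weights have $O(\log^3 n)$ bits, while the number of pieces has only $O(\log^2 n)$ bits. We must work with prescribed coefficients and waste almost no slopes. We must also deal with the failure of linear functions to commute, since we cannot make the slopes as close to one as we please.

The three-fold recursion in our construction follows the pattern of [9, 14]. Using registers without first clearing them is an idea of M. Ben-Or and R. Cleve [3], developed in [4], and our registers are a discrete relative of K.-T. Chen's iterated integrals [6]. The algorithm combines Nelson's doubling step and his use of Helly's theorem with the random sampling of intermediate vertices [17, 18], which A. Karczmarz [12] has applied to satisfiability.

## 1. The Algorithm

A *constraint* is a non-strict linear inequality in one or two variables. A *coefficient set* is a finite set $\Gamma$ of nonzero reals with $1\in\Gamma=-\Gamma$. A *$\Gamma$-system* is a finite set of constraints whose nonzero coefficients lie in $\Gamma$; the constant terms are arbitrary reals. Its *projections* are the projections of its solution set onto the coordinate planes. We assume there are $n\ge2$ variables.

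The *ratios* of $\Gamma$ are the numbers $|a/b|$ with $a,b\in\Gamma$. Let $g(h)$ be the number of distinct products of $h$ ratios. Since 1 is a ratio, this includes the shorter products. The *rank* $r$ of $\Gamma$ is the rank of the group generated by the ratios. For fixed $\Gamma$ we have $g(h)=\Theta(h^r)$. To see the upper bound, write the ratios in a basis of the group. To see the lower bound, multiply powers of $r$ independent ratios.

As in [10], we form a graph whose vertices are the $2n$ *literals* $\pm x$. A constraint with two variables can be written $au+bv\le c$, where $u,v$ are literals and $a,b>0$. It gives an arc from $u$ to $-v$ carrying the increasing map $u\mapsto(au-c)/b$, and a similar arc from $v$ to $-u$. The map $f$ of a walk from $u$ to $v$ is the composition of the maps on its arcs, and the system implies $v\ge f(u)$. A *path* is a nonempty walk whose vertices are distinct, except that the first may equal the last.

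An *envelope* is the maximum of finitely many increasing linear functions, or $-\infty$ if there are none. We store it as the ordered list of its pieces. The maximum and the composition of two envelopes can then be found in linear time.

A table of envelopes $G_{uv}$, indexed by pairs of literals, is *complete* if $G_{uv}$ is the envelope of the maps of some walks from $u$ to $v$, and is everywhere at least the map of each path from $u$ to $v$. For distinct variables $x,y$, let $Q_{xy}$ be the plane set defined by the one-variable constraints on $x$ and $y$ and the inequalities
$$v\ge G_{uv}(u),\qquad u,v\in\{\pm x,\pm y\}.$$
Let $J_x$ be the intersection, over all $z\ne x$, of the ranges of $x$ on $Q_{xz}$.

**Lemma 1.** *Let the table be complete. The system is satisfiable if and only if every $Q_{xy}$ is nonempty. In that case its projection onto the $xy$-plane is $Q_{xy}\cap(J_x\times J_y)$.*

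*Proof.* A solution gives a point of every $Q_{xy}$. For the converse we use Nelson's counting argument. Let $S$ be a minimal unsatisfiable subsystem, with $k$ variables. Helly's theorem gives $|S|\le k+1$. By minimality $S$ is connected, and each of its variables occurs with both signs.

If $j$ constraints of $S$ have only one variable, there are at most $2k+2-j$ occurrences of variables, so at most $2-j$ variables occur more than twice. Hence we can choose variables $x$ and $y$, at least one of them in $S$, so that every other variable of $S$ occurs exactly twice, with opposite signs, and only in two-variable constraints.

The two-variable constraints of $S$ therefore split into paths between literals of $x$ and $y$, with disjoint sets of interior variables. Given a point of $Q_{xy}$, assign the interior variables of each path in order, making every arc but the last tight. The last arc is satisfied because the table is complete. This solves $S$, so $Q_{xy}$ must be empty.

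For the second assertion, add one-variable constraints that fix the values of $x$ and $y$. The table is still complete, and the first assertion gives the stated condition on these values. ∎

Taking $G_{uv}$ to be the envelope of all paths shows that a projection has at most $4g(2n)+4$ edges. For fixed $\Gamma$ this is Nelson's bound $O(n^r)$.

Long paths are expensive because they have many slopes. On the other hand, a few random vertices suffice to split them. In the following algorithm $C$ is a sufficiently large constant depending on $\Gamma$.

**Projection Algorithm.**

```
begin
  let each G[u,v] be the envelope of the arcs from u to v;
  t := ⌈log₂ 2n⌉;  h := 1;
  for 0 ≤ j ≤ t+1 do
    begin
      let H be a sample of ⌈C n t (ln n)/h⌉ independent uniform literals;
      for all u, v simultaneously do
        G[u,v] := the maximum of G[u,v] and all G[w,v]∘G[u,w], w in H;
      h := 2h − ⌊h/t⌋;
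    end;
  if some Q[x,y] is empty then return "unsatisfiable"
    else return all the polygons Q[x,y] ∩ (J[x] × J[y]);
end
```

**Theorem 1.** *Let $\Gamma$ be a fixed coefficient set of rank $r\ge1$. On a $\Gamma$-system with $m$ constraints and $n$ variables, the algorithm takes $O(m+n^{r+2}\log^3n)$ steps, counting real arithmetic and comparisons at unit cost. With probability at least $1-1/n$ its whole answer is correct.*

*Proof.* Let $h_j$ be the value of $h$ after $j$ rounds. Then $(2-1/t)^j\le h_j\le2^j$. Since $t\ge2$, it follows that $h_j\ge2^j/4$ for $j\le t+2$. In particular $h_{t+2}\ge2n$.

For each choice of endpoints, length, and slope that occurs among the paths, fix a path with the largest constant term. There are $O(n^{r+3})$ of these representatives. One of length $i$, with $h_j<i\le h_{j+1}$, has $2h_j-i+1>h_j/t$ interior vertices that split it into two paths of length at most $h_j$. The sample of round $j$ misses all these vertices with probability at most $n^{-C/2}$. So with probability at least $1-1/n$ no representative is missed. In that event, by induction, the table after $j$ rounds dominates all paths of length at most $h_j$. The final table is then complete, and lemma 1 applies.

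Initialization takes $O(m+n^2)$ steps, since only the strongest of several parallel constraints is kept. Every envelope formed in round $j$, including each partial maximum, comes from walks of length at most $2^{j+1}$ and so has $O(2^{jr})$ pieces. The round therefore costs
$$O\big(n^2\cdot 2^{-j}n\log^2n\cdot2^{jr}\big)=O(n^{r+2}\log^2n).$$
There are $O(\log n)$ rounds. Finally, each of the $O(n^2)$ polygons is an intersection of $O(n^r)$ half-planes and can be formed in $O(n^r\log n)$ steps. ∎

## 2. The Lower Bound

The lower bound holds uniformly in the coefficient set.

**Theorem 2.** *For all $\varepsilon,C>0$ there is an $h_0$ with the following property. Let $\Gamma$ be any coefficient set, $\lambda$ the natural logarithm of its largest ratio, and $h\ge h_0$ an integer. Then some satisfiable $\Gamma$-system, with at most $h^{1+\varepsilon}$ variables and at most $h^{1+\varepsilon}$ constraints, has a projection with at least*
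$$h^{-\varepsilon}\min\left\{\frac{g(h)}{1+\lambda},\ h^C\right\}$$
*edges.*

**Corollary 1.** *Fix a coefficient set $\Gamma$ of rank $r\ge1$. There are $\Gamma$-systems with at most $n$ variables and $n$ constraints in which one projection has $n^{r-o(1)}$ edges, and all the projections together have $n^{r+2-o(1)}$ edges.*

**Corollary 2.** *If $\Gamma=\{\pm1,\dots,\pm M\}$ for a fixed integer $M\ge2$, then $r$ is the number of primes up to $M$, and corollary 1 holds with all constant terms in $\{0,1\}$.*

Our examples are *networks*: acyclic graphs with a source and a sink, in which every vertex lies on a path from source to sink and every arc carries a map
$$\langle\sigma,\beta\rangle:\ u\mapsto e^\sigma u+\beta.$$
From now on a path runs from source to sink. The *function* $F$ of a network is the envelope of the maps of its paths.

Regard each vertex as a variable, and each arc as the constraint that its head is at least the image of its tail. The projection onto the source $x$ and the sink $y$ is then $\{y\ge F(x)\}$, as one sees by giving each intermediate vertex in turn its least permitted value. If every slope $e^\sigma$ is a ratio, the constraints can be written as a $\Gamma$-system.

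A network has *depth* $\Lambda$ if its vertices form layers $0,\dots,\Lambda$, with the source alone in the first, the sink alone in the last, and every arc leading from one layer to the next. The main step is the following theorem, which is proved in sections 3 and 4.

**Theorem 3.** *For every integer $q\ge1$ there are $\Lambda$ and $N_0$ with the following property. Let $N\ge N_0$, and let $\lambda_1,\dots,\lambda_q$ be positive reals with $\lambda_1\le N^{-2}$ and $\lambda_{b+1}\le\lambda_b/N$. Then there is a network of depth $\Lambda$, with at most $N$ arcs, such that:*

*a) every arc $\langle\sigma,\beta\rangle$ has $|\beta|\le N\lambda_1$ and $\sigma=\sum m_b\lambda_b$, where the $m_b$ are integers with $\sum|m_b|\le N$;*

*b) for each of at least $N^{q-1}$ paths there is a point of $[0,N\lambda_1]$ at which its map exceeds that of every other path by at least $\lambda_q^4$.*

The paths in (b) give distinct pieces of $F$, but their slopes are all near one. To use the remaining slopes we repeat the pattern at $h$ different scales.

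Let $\gamma>1$. For an arc $\langle\sigma,\beta\rangle$ entering layer $p$, put
$$\omega=\frac{e^\sigma}{p}-\frac1{p+1}-\beta .$$
Replace the arc by a *ladder* with vertices $u_0,\dots,u_{h-1}$ and $v_0,\dots,v_{h-1}$, where $v_0$ is the head of the arc. The arcs of the ladder are as follows:

- an arc from the old tail to $u_0$ multiplies by $e^\sigma$;
- an arc from $u_{c-1}$ to $u_c$ multiplies by $\gamma^{-p}$;
- a *rung* from $u_c$ to $v_c$ subtracts $\omega$;
- an arc from $v_c$ to $v_{c-1}$ multiplies by $\gamma^{p+1}$.

The route through rung $c$ has the map
$$x\mapsto\gamma^ce^\sigma x-\gamma^{(p+1)c}\omega.\tag{1}$$

**Lemma 2.** *For every $\Lambda$ there is a $\theta>0$ such that the following holds whenever $0<\tau\le\theta\min(1,\ln\gamma)$. Suppose a network of depth $\Lambda$ has $|\sigma|,|\beta|\le\tau$ on every arc, and its function has $E$ pieces on $(-\tau,\tau)$. After all arcs are replaced by ladders, its function has at least $hE$ pieces. Moreover every $\omega$ lies in $(0,1)$.*

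*Proof.* Implied constants here depend only on $\Lambda$. We have $\omega=1/(p(p+1))+O(\tau)$, which gives the last assertion. Put
$$\Theta_{p,c}(u)=\gamma^{(p+1)c}\Big(u+\frac1{p+1}\Big).$$
The map (1) is $\Theta_{p,c}\circ\langle\sigma,\beta\rangle\circ\Theta_{p-1,c}^{-1}$.

We claim that rung $c$ is the best one at $x=\Theta_{p-1,c}(u)$ whenever $u=O(\tau)$. At this point rung $c+j$ gives $\gamma^{(p+1)c}\psi(\gamma^j)$, where
$$\psi(t)=e^\sigma(u+1/p)\,t-\omega t^{p+1}.$$
The function $\psi$ is concave for $t>0$. Also $\psi'(1)=O(\tau)$, and on $[1/e,e]$ the second derivative is bounded above by a negative constant. With $\kappa=\min(1,\ln\gamma)$ and $\theta$ small, it follows that $\psi(e^{\pm\kappa})<\psi(1)$. By concavity $\psi(\gamma^j)<\psi(1)$ for all $j\ne0$, as claimed.

For an input $u\in(-\tau,\tau)$, all vertex values in the old network are $O(\tau)$. By the claim and induction on the layers, the new network sends $\Theta_{0,c}(u)$ to $\Theta_{\Lambda,c}(F(u))$. So each of the $E$ old slopes reappears multiplied by $\gamma^{\Lambda c}$, for $0\le c<h$. The old slopes lie between $e^{-\Lambda\tau}$ and $e^{\Lambda\tau}$, so these products are distinct once $\theta<1/2$. ∎

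*Proof of theorem 2.* If $\lambda=0$, one constraint suffices. Otherwise put
$$\gamma=e^\lambda,\quad\kappa=\min(1,\lambda),\quad N=\lfloor h^{\varepsilon/5}\rfloor,\quad Z=\min\{g(h)/(1+\lambda),\,h^C\}.$$
If $Z<3hN^3$, apply lemma 2 to a single identity arc and subdivide the arcs of slope $\gamma^2$. This gives $h\ge Zh^{-\varepsilon}$ pieces with $O(h)$ constraints. Otherwise let $q\ge1$ be the largest integer with $N^q\le Z/(3hN^2)$. Note that $q$ is bounded in terms of $\varepsilon$ and $C$.

The logarithms of the products of $h$ ratios are $g(h)$ points of $[-h\lambda,h\lambda]$. Cut this interval into at most $3h(1+\lambda)N^2$ parts of length at most $\kappa N^{-2}$. One part contains a set $X_1$ of at least $N^q$ of the points. Given $X_b$, cut its convex hull into $N$ equal parts, and let $X_{b+1}$ consist of the points of $X_b$ in the fullest part. Each of $X_1,\dots,X_q$ has at least two points.

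Let $\lambda_b$ be the diameter of $X_b$. These numbers satisfy the hypotheses of theorem 3, and each $e^{\pm\lambda_b}$ is a product of $2h$ ratios. Apply theorem 3, and then lemma 2 with $\tau=2N\lambda_1\le2\kappa/N$. For large $h$ the resulting function has at least
$$hN^{q-1}>Z/(3N^4)\ge Zh^{-\varepsilon}$$
pieces.

Finally, subdivide the arcs so that every slope is a ratio. A multiplication by $e^\sigma$ needs at most $2hN$ arcs, and the rest of a ladder needs $O(\Lambda h)$. The total is $O(hN^2)$, so for large $h$ both the arcs and the vertices number at most $h^{1+\varepsilon}$. ∎

*Proof of corollary 1.* Take $C=r$ and $h=\lfloor(n/3)^{1/(1+\varepsilon)}\rfloor$ in theorem 2, with $\varepsilon$ arbitrarily small. Let $x$ and $y$ be the source and sink of the network just constructed. Add $\lfloor n/3\rfloor$ variables $x'$ with $x'\le x$, and as many variables $y'$ with $y\le y'$. Since $F$ is increasing, every pair $x',y'$ has the projection $\{y'\ge F(x')\}$. ∎

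*Proof of corollary 2.* The primes up to $M$ are a basis of the group. By Baker's theory [2], a nonzero integer combination of the logarithms of fixed primes, with coefficients at most $H\ge2$ in absolute value, has absolute value at least $H^{-O(1)}$. Thus $\lambda_q\ge h^{-O(1)}$ in the proof of theorem 2.

Before forming the ladders, change each $\beta$ by at most $\lambda_q^5$ so that its $\omega$ becomes a binary fraction $0.\omega_1\ldots\omega_i$ with $i=O(\log h)$. This changes the value of any path by $O(\lambda_q^5)$, so the paths of theorem 3(b) still win, and lemma 2 still applies. (For the single identity arc, $\omega$ is already $1/2$.)

Only the rungs have nonzero constant terms. Replace each rung by the arcs $u\mapsto2u-\omega_1,\ \dots,\ u\mapsto2u-\omega_i$, followed by $i$ arcs $u\mapsto u/2$. The new constraints have the forms $2u-v\le\omega_j$ and $u-2v\le0$, and the size grows by a factor $O(\log h)$. ∎

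## 3. The Construction of the Network

Here is the idea behind theorem 3. The maps $u\mapsto u+\delta(su-\eta s^2/2)$, for $s=0,\dots,B-1$, are tangents of a parabola, and near $u=a\eta$ the largest is the one with $s=a$. So $B$ parallel arcs can read one digit of the input, provided that the input is measured from an origin determined by the more significant digits. We cannot afford a vertex for each such origin.

Instead, a subnetwork that reads $k-1$ digits will also apply a prescribed small map, in coordinates centered at those digits. Three such subnetworks will suffice to read digit $k$ and to apply a prescribed map in their turn. They communicate through a few integer registers, which many levels of the recursion share. The registers reproduce the required maps only up to a fixed order $d$ of Taylor expansion. What matters is that $d$ does not depend on the depth of the recursion.

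**Registers.** Put $d=2q+3$. A *bank* of registers is defined by induction on the *weight* $1,\dots,d$. It has a register $\xi_{\mu,i}$ of weight $w$ for each integer $i\ge1$ and each monomial $\mu$ of total weight $w-i$ in the registers already defined. The monomial 1, of weight zero, is allowed. A digit $s$, to which we give weight one, acts on the bank by the simultaneous assignments
$$\xi_{\mu,i}\leftarrow\xi_{\mu,i}+\mu(\xi)\,s^i.\tag{2}$$
This action is triangular, so it has a polynomial inverse. Both the action and its inverse have integer coefficients and preserve weights. The register $\xi_{1,1}$ is simply increased by $s$; we call it the *counter*.

A *state* $\xi$ consists of $q$ banks. Let $D$ be the sum of the weights of all their registers, and put
$$L=D+2,\qquad \ell=qL,\qquad\Lambda=3^\ell.$$
Divide the *levels* $1,\dots,\ell$ into $q$ consecutive *blocks* of length $L$. The levels of block $b$ use bank $b$. We write $\xi\oplus_ks$ for the action (2) on the bank of level $k$, $\xi\ominus_ks$ for its inverse, and $w_k$ for the counter of that bank.

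Let $H(\xi,s)$ be a polynomial that is divisible by $s$ and has weight at most $d$. Each of its monomials has the form $\mu'\mu s^i$, where $\mu$ belongs to the bank of level $k$ and $\mu'$ to the other banks. Replacing each such monomial by $\mu'\xi_{\mu,i}$ gives a polynomial $I_kH$, and by (2)
$$(I_kH)(\xi\oplus_ks)-(I_kH)(\xi)=H(\xi,s).\tag{3}$$

**Requests.** Introduce indeterminates $z_1,\dots,z_\ell$ and $\zeta_1,\dots,\zeta_\ell$. *Degree* will mean total degree in these. Call a function of the indeterminates, the registers, and some digits *balanced* if it is entire, and the coefficient of each monomial of degree $j$ is a real homogeneous polynomial of weight $j$ in the registers and digits. Balance is preserved by sums, products, exponentials, and the substitutions $\oplus_k$ and $\ominus_k$.

If $f(\xi,s)$ is balanced and vanishes at $s=0$, define $I_kf$ by discarding the terms of degree greater than $d$ and applying $I_k$ to each remaining coefficient. The result is balanced.

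We write composition of maps as juxtaposition, so that
$$\langle\sigma,\beta\rangle\langle\sigma',\beta'\rangle=\langle\sigma+\sigma',\ \beta+e^\sigma\beta'\rangle .$$
Write $\langle\sigma,\beta\rangle\equiv\langle\sigma,\beta'\rangle$ if $\beta-\beta'$ has no terms of degree at most $d$. This relation respects composition.

A *$k$-request* is a map $A(\xi)=\langle\sigma,\beta\rangle$ with the following three properties.

- (R1) $\sigma$ is an integer combination of the products $z_jw_j$ with $j>k$.
- (R2) $\beta$ is a balanced function of the registers and of the $z_j,\zeta_j$ with $j>k$. It vanishes when all the $z_j$ vanish, and also when all the $\zeta_j$ vanish.
- (R3) For each block $b$, with first level $k_0$, setting $z_{k_0}=\dots=z_\ell=0$ makes $A$ independent of bank $b$.

The $k$-requests form a group under composition, and every $k$-request is a $(k-1)$-request.

For an integer $t\ge0$ define
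$$\varphi_{k,t}(s)=\big\langle tsz_k,\ \zeta_k(s+ts^2z_k/2)\big\rangle,\qquad T_{k,t}(s)=\varphi_{k,t+1}(s)\,\varphi_{k,t}(s)^{-1}.$$
The maps $T$ will play the part of the tangents, and the maps $\varphi$ are the changes of coordinates. Both are the identity when $s=0$.

**Lemma 3.** *Let $k\ge1$, $t\ge0$, and let $A$ be a $k$-request. There are $(k-1)$-requests $A_1,A_2,A_3$ such that, for all $\xi,s,s'$ and with $\xi'=(\xi\oplus_ks)\ominus_ks'$,*
$$A_3(\xi')\,A_2(\xi\oplus_ks)\,A_1(\xi)\ \equiv\ T_{k,t+1}(s')\,\varphi_{k,t+1}(s)\,A(\xi)\,\varphi_{k,t}(s)^{-1}.\tag{4}$$

*Proof.* Write $z=z_k$ and $w=w_k$, and define $\beta_1$ and $\beta_2$ by
$$\varphi_{k,t+1}(s)A(\xi)\varphi_{k,t}(s)^{-1}A(\xi)^{-1}=\langle sz,\beta_1\rangle,\qquad T_{k,t+1}(s)=\langle sz,\beta_2\rangle.$$
Both are balanced and involve only indeterminates of index at least $k$. Both vanish when $s=0$, when all $z_j=0$, and when all $\zeta_j=0$. Put
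$$R=\big\langle wz,\ e^{wz}I_k(e^{-(w+s)z}\beta_1)\big\rangle,\qquad U=\big\langle wz,\ I_k(e^{wz}\beta_2)\big\rangle.$$
By (3) and the rule for composition,
$$R(\xi\oplus_ks)\equiv\langle sz,\beta_1\rangle\,R(\xi),\qquad U(\xi\oplus_ks)\equiv U(\xi)\,T_{k,t+1}(s).\tag{5}$$

We check that $R$ and $U$ are $(k-1)$-requests. Property (R1) is clear. Property (R2) holds because $I_k$ commutes with setting indeterminates to zero. For (R3), if $k_0\le k$ the substitution makes $R$ and $U$ the identity. If $k_0>k$, it makes $\beta_1$ and $\beta_2$ independent of bank $b$, while $w$ and $I_k$ introduce only registers of an earlier bank.

Now take $A_1=R^{-1}A$, $A_2=UR$, and $A_3=U^{-1}$. Since $\xi\oplus_ks=\xi'\oplus_ks'$, the left side of (4) is
$$\big[U(\xi')^{-1}U(\xi'\oplus_ks')\big]\,\big[R(\xi\oplus_ks)R(\xi)^{-1}\big]\,A(\xi),$$
and (4) follows from (5). ∎

**The program.** We describe the network as a nondeterministic program acting on a real number $u$ and a state $\xi$. For a $0$-request $A$, the segment $P_0(A)$ is the assignment $u:=A(\xi)(u)$. For $k\ge1$ and a $k$-request $A$, the segment $P_k(A)$ consists of five steps:

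1. Execute $P_{k-1}(A_1)$.
2. Choose a digit $s$ and set $\xi:=\xi\oplus_ks$.
3. Execute $P_{k-1}(A_2)$.
4. Choose a digit $s'$ and set $\xi:=\xi\ominus_ks'$.
5. Execute $P_{k-1}(A_3)$.

Steps 2 and 4 are *choices of level $k$*. The requests $A_1,A_2,A_3$ come from lemma 3, where $t$ is the number of choices of level $k$ that precede this segment in the whole program.

The whole program is $P_\ell(\text{identity})$, started with $\xi=0$. It makes $\Lambda$ assignments to $u$, with one choice between each assignment and the next. A *run* $\rho$ specifies a digit for every choice, and $V_\rho$ denotes the composition of the maps applied during the run.

**The numerical values.** Everything so far depends only on $q$. From now on implied constants depend only on $q$, and $o(1)$ refers to $N\to\infty$, uniformly in the $\lambda_b$ and the digits. Put
$$K=\lfloor N^{1/L}\rfloor,\qquad B=\lfloor K/\ln K\rfloor,$$
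and let the digits range over $0,\dots,B-1$. Give $\zeta_k$ the value $\eta_k=B^{-2k}/N$. Give $z_k$ the value $\delta_k$, where the values in block $b$ are, in order,
$$K^{L-1}\lambda_b,\ \ K^{L-2}\lambda_b,\ \ \dots,\ \ \lambda_b.$$
The hypotheses of theorem 3 give $\delta_{k+1}\le\delta_k/K$ and $\delta_1\le1/(KN)$. Since $L\ge3$, it follows that
$$B\delta_{k+1}=o(\delta_k),\qquad B\delta_k\le1/N,\qquad B\eta_k\le1/N,\qquad B^3\delta_k=o(1).\tag{6}$$
If $k_0$ is the first level in the block of $k$, then $\delta_k\ge B\delta_{k_0}/N$. Also $\eta_k\ge N^{-2q-1}$, because $B^\ell\le N^q$. Hence
$$\delta_k\eta_k\ge B\delta_{k_0}N^{-2q-2}.\tag{7}$$

For $p<\Lambda$, layer $p$ of the network consists of the states that can occur just before assignment $p+1$. Each arc leaving such a state carries the map of that assignment at that state. There is one arc for each value of the next digit, or a single arc to the sink if the assignment is the last. Thus paths correspond exactly to runs.

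During a run, a register of weight $w$ holds an integer of size $O(B^w)$. So there are $O(B^D)$ states and $O(B^{D+1})$ arcs, which is at most $N$ when $N$ is large. By (R1), the exponent $\sigma$ of each arc is an integer combination of the $\lambda_b$ with coefficients $O(BK^{L-1})=o(N)$.

## 4. The Proof of Correctness of the Construction

We first turn information about Taylor series into numerical bounds.

**Lemma 4.** *Let $f$ be a balanced function and $\mathcal M$ a finite set of monomials in the indeterminates, both depending only on $q$. Suppose that every monomial occurring in $f$ is divisible by a member of $\mathcal M$. If the digits are $O(B)$ and the registers of weight $w$ are $O(B^w)$, then at $z=\delta$, $\zeta=\eta$,*
$$f=O\Big(\max_{\mu\in\mathcal M}\mu(B\delta,B\eta)\Big).$$

*Proof.* By balance, $f$ is unchanged if we multiply the indeterminates by $B$, divide the digits by $B$, and divide each register of weight $w$ by $B^w$. The digits and registers then lie in a fixed compact set. On that set, Cauchy's estimate on the unit polydisc bounds all Taylor coefficients in the indeterminates by one constant. By (6) the new values of the indeterminates are at most $1/2$, so summing the geometric series over the multiples of each $\mu$ gives the result. ∎

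By (R2), every monomial in the constant term of a $k$-request is divisible by some $z_i\zeta_j$ with $i,j>k$. So for $k<\ell$, each $k$-request in the program satisfies
$$\sigma=O(B\delta_{k+1}),\qquad\beta=O(B^2\delta_{k+1}\eta_{k+1})\tag{8}$$
at every state that can occur. The only $\ell$-request is the identity.

Fix a string of digits $a=(a_1,\dots,a_\ell)$, and put $x_a=\sum a_k\eta_k$. Call a run *$k$-correct* if, for each $j\le k$, all its choices of level $j$ equal $a_j$. There is exactly one $\ell$-correct run, and we will show that it wins at $x_a$.

At a place in the program preceded by $t_j$ choices of level $j$, for each $j$, define the *$k$-frame* to be
$$\varphi_{1,t_1}(a_1)\,\varphi_{2,t_2}(a_2)\cdots\varphi_{k,t_k}(a_k).$$

**Lemma 5.** *Consider a segment $P_k(A)$ entered in state $\xi$.*

*a) In a $k$-correct run the segment restores the state $\xi$. Its map is $\equiv\Psi A(\xi)\Phi^{-1}$, where $\Phi$ and $\Psi$ are the $k$-frames at its beginning and end.*

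*b) In a $(k-1)$-correct run, with $k\ge1$, its map is $\equiv\Psi Y\Phi^{-1}$, where $Y$ is the right side of (4), and $\Phi$ and $\Psi$ are the $(k-1)$-frames at its beginning and end.*

*Proof.* Part (a) is trivial for $k=0$. Assume it for $k-1$. Then the three subsegments are entered in the states $\xi$, $\xi\oplus_ks$, and $\xi'$. A choice of level $k$ does not alter the $(k-1)$-frame, so the intermediate frames cancel, and (4) gives (b). If also $s=s'=a_k$, then $\xi'=\xi$ and $Y=\varphi_{k,t+2}(a_k)A(\xi)\varphi_{k,t}(a_k)^{-1}$. This gives (a). ∎

**Lemma 6.** *Let the run $\rho$ be $(k-1)$-correct but not $k$-correct. Obtain $\rho^*$ from it by changing all choices of level $k$ to $a_k$. Then, for large $N$,*
$$V_{\rho^*}(x_a)-V_\rho(x_a)\ge\delta_k\eta_k/3.$$

*Proof.* Apply lemma 5(b) to all the segments of level $k$. The frames between segments cancel, so
$$V_\rho\equiv\Psi\,W_\rho\,\Phi^{-1}.\tag{9}$$
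Here $\Phi$ and $\Psi$ are the $(k-1)$-frames at the beginning and end of the program, and $W_\rho$ is the composition, over the segments, of the maps
$$T_{k,t+1}(s')\ T_{k,t}(s)\ \big[\varphi_{k,t}(s)A(\xi)\varphi_{k,t}(s)^{-1}\big].\tag{10}$$
The same holds for $\rho^*$, with the same frames. We first compare $W_\rho$ with $W_{\rho^*}$, and then bound the error in (9).

Write $\delta=\delta_k$ and $\eta=\eta_k$. The map $\Phi$ is translation by $\sum_{j<k}a_j\eta_j$. Therefore
$$u_0:=\Phi^{-1}(x_a)=(a_k+\alpha)\eta,\qquad 0\le\alpha\le2/B.$$
Put $p=\eta(s+ts^2\delta/2)$, and suppose that $u=u_0+O(B^2\delta\eta)$. Then
$$
\begin{aligned}
T_{k,t}(s)(u)-u&=(e^{s\delta}-1)(u-p)+\eta s^2\delta/2\\
&=\delta\,(su_0-\eta s^2/2)+O(B^3\delta^2\eta),
\end{aligned}\tag{11}
$$
and by (6) the last term is $o(\delta\eta)$.

If $A(\xi)=\langle\sigma,\beta\rangle$, the bracketed map in (10) moves $u$ by $(e^\sigma-1)(u-p)+e^{ts\delta}\beta$. By (6) and (8) we have $\sigma=o(\delta)$ and $\beta=o(\delta\eta)$, and also $|u-p|\le(|s-a_k|+1)\eta$. So this displacement is
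$$o(\delta\eta)\,(|s-a_k|+1).\tag{12}$$
This estimate holds whatever the state $\xi$ is, which is important because the two runs pass through different states.

There are $O(1)$ factors in $W_\rho$, and by (11) and (12) each moves its argument by $O(B^2\delta\eta)$. Hence the supposition on $u$ holds throughout the evaluation of $W_\rho(u_0)$, and likewise of $W_{\rho^*}(u_0)$.

Changing $s$ to $a_k$ increases the main term of (11) by
$$\delta\eta\,\big[(s-a_k)^2/2-\alpha(s-a_k)\big].$$
Let $\Delta\ge1$ be the sum of $(s-a_k)^2$ over the choices of level $k$ in $\rho$. The digits are integers, so the sum of the $|s-a_k|$ is at most $\Delta$. Adding up the displacements gives
$$W_{\rho^*}(u_0)-W_\rho(u_0)=\big(\tfrac12+o(1)\big)\Delta\,\delta\eta.\tag{13}$$
Applying $\Psi$, whose slope is at least one, does not decrease this difference.

To bound the error, return to the indeterminates. Put $x=\sum a_j\zeta_j$ and
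$$f=V_{\rho^*}(x)-V_\rho(x)-\Psi W_{\rho^*}\Phi^{-1}(x)+\Psi W_\rho\Phi^{-1}(x).$$
As a function of the indeterminates, the digits $a_j$, and the choices of level at least $k$, this is balanced and depends only on $q$ and $k$. By (9) it has no terms of degree at most $d$.

Let $k$ lie in block $b$, with first level $k_0$, and set $z_{k_0}=\dots=z_\ell=0$. Every map (10) becomes the identity, so $W_\rho=W_{\rho^*}$. The states of the two runs differ only in bank $b$, so (R3) gives $V_\rho=V_{\rho^*}$. Thus $f$ vanishes under this substitution.

It follows that every monomial of $f$ is divisible by the product of some $z_j$ with $j\ge k_0$ and $d$ further indeterminates, not necessarily distinct. By lemma 4, (6), and (7), and since $d=2q+3$,
$$f=O(B\delta_{k_0}N^{-d})=O(\delta\eta/N).$$
Together with (13), this proves the lemma. ∎

*Proof of theorem 3.* Any run other than the $\ell$-correct one can be turned into it by applying lemma 6 at most $\ell$ times. So at $x_a$ the $\ell$-correct run beats every other by at least $\delta_\ell\eta_\ell/3\ge\lambda_qN^{-2q-1}/3$. Different strings $a$ give different paths, and there are $B^\ell=N^{q-o(1)}\ge N^{q-1}$ strings.

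The number of arcs and the form of the exponents $\sigma$ were checked in section 3. For large $N$ we have $0\le x_a\le1$, and by (8) every arc has $|\beta|\le1$. Multiply all the constant terms and all the points $x_a$ by $N\lambda_1$. This multiplies the value of every path by the same factor, so the margin becomes at least $\lambda_q^2N^{-2q}/3$. Since $\lambda_q\le N^{-q-1}$, this is at least $\lambda_q^4$. ∎

## References

1. B. Aspvall and Y. Shiloach: A polynomial time algorithm for solving systems of linear inequalities with two variables per inequality. *SIAM J. Comput.* 9, 1980.
2. A. Baker and G. Wüstholz: Logarithmic forms and group varieties. *J. reine angew. Math.* 442, 1993.
3. M. Ben-Or and R. Cleve: Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21, 1992.
4. H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman: Computing with a full memory: catalytic space. *Proc. STOC*, 2014.
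5. P. Carstensen: *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming.* PhD Thesis, Univ. of Michigan, 1983.
6. K.-T. Chen: Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Ann. of Math.* 65, 1957.
7. E. Cohen and N. Megiddo: Improved algorithms for linear inequalities with two variables per inequality. *SIAM J. Comput.* 23, 1994.
8. L. Foschini, J. Hershberger, and S. Suri: On the complexity of time-dependent shortest paths. *Algorithmica* 68, 2014.
9. K. Gajjar and J. Radhakrishnan: Parametric shortest paths in planar graphs. *Proc. FOCS*, 2019; arXiv:1811.05115.
10. D. Hochbaum, N. Megiddo, J. Naor, and A. Tamir: Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Math. Programming* 62, 1993.
11. D. Hochbaum and J. Naor: Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM J. Comput.* 23, 1994.
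12. A. Karczmarz: Improved strongly polynomial algorithms for deterministic MDPs, 2VPI feasibility, and discounted all-pairs shortest paths. *Proc. SODA*, 2022; arXiv:2110.15070.
13. N. Megiddo: Towards a genuinely polynomial algorithm for linear programming. *SIAM J. Comput.* 12, 1983.
14. K. Mulmuley and P. Shah: A lower bound for the shortest path problem. *J. Comput. System Sci.* 63, 2001.
15. C. G. Nelson: An $n^{\log n}$ algorithm for the two-variable-per-constraint linear programming satisfiability problem. Stanford Univ. Report STAN-CS-78-689, November 1978.
16. A. Simon, A. King, and J. Howe: Two variables per linear inequality as an abstract domain. *Logic Based Program Synthesis and Transformation*, LNCS 2664, 2003.
17. J. Ullman and M. Yannakakis: High-probability parallel transitive-closure algorithms. *SIAM J. Comput.* 20, 1991.
18. U. Zwick: All pairs shortest paths using bridging sets and rectangular matrix multiplication. *JACM* 49, 2002.
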